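# How Much Communication Can Cryptography Save in Key Agreement from Hypergraphical Sources?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hypergraphical source model, subsets of $m$ terminals hold independent pre-shared keys, and all the terminals must agree on a group key by public discussion. Against an unbounded eavesdropper, the least discussion rate is given by a linear program, introduced by Mukherjee, Chan, Kashyap and Zhou and proved optimal by Chan. We ask how much of this communication computational security can save.

Symmetric-key cryptography, modelled by a random oracle with classical queries, saves nothing. If the terminals observe $n$ source samples and make subexponentially many queries, then a key that withstands $2^{n\kappa}$ queries and guesses needs exactly the discussion rate of an unconditionally secret key of rate $\kappa$. Under the same restriction, a random oracle neither raises the secret key capacity of any finite source nor improves the key–communication tradeoff of any finite two-terminal source. The main tool is a $p$-party version of the Impagliazzo–Rudich theorem with the optimal error exponent $p-1$.

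For hypergraphical sources and security levels up to capacity, we also show that cryptography of any kind saves at most a factor of two, up to logarithmic terms, provided its public setup is independent of the terminals' secrets. The factor two is approached relative to an oracle.

## I. Introduction

In the multiterminal source model of Csiszár and Narayan [1], $m$ terminals observe $n$ i.i.d. copies of correlated random variables and talk over a public channel in order to agree on a secret key (SK). The largest key rate, the *SK capacity*, is known. Much less is known about the amount of discussion that a key requires, and in particular about the least rate $R_{\rm SK}$ at which capacity can be attained. The two-terminal case was treated by Tyagi [2] and by Liu, Cuff and Verdú [3].

Mukherjee, Chan, Kashyap and Zhou [4] studied *hypergraphical sources*, which describe networks of independent pre-shared keys. They bounded $R_{\rm SK}$ by discarding a fraction of each hyperedge, and conjectured that this is optimal. The conjecture was proved for graphs in [5], and for all hypergraphs and key rates by Chan [6].

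These converses assume an unbounded eavesdropper. Terminals that hold pre-shared keys, however, normally feed them to hash functions and ciphers. They can then stretch and reuse their keys, and a subgroup that agrees on a short key acquires, in effect, a new hyperedge of unlimited weight. The final key may have no entropy at all given the transcript, so the known converses do not apply.

We show that the linear program of [4] continues to govern the communication. Throughout, every terminal must obtain the key. A key has *$\lambda$ bits of security* if an eavesdropper cannot find it with $2^\lambda$ work and $2^\lambda$ guesses. Our results are the following.

1. Suppose that the terminals make $2^{o(n)}$ classical queries to a random oracle. For every hypergraphical source, $n\kappa$ bits of security need the same communication rate as an SK of rate $\kappa$ (Theorems 1 and 6). A finite-length form of the bound allows growing networks. With pairwise keys of any length, $3\le m\le2^{o(\lambda)}$ terminals and $2^{o(\lambda)}$ queries, at least $(1-o(1))(m-2)\lambda$ bits must be sent (Corollary 5).
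2. In the same model, the largest security exponent $\kappa$ of *any* finite source is its SK capacity. For two terminals, the whole tradeoff with communication is unchanged (Theorem 6).
3. Allow arbitrary cryptography whose setup is independent of the terminals' secrets. For hypergraphical sources and security levels up to capacity, a pseudorandom key still costs at least half the information-theoretic amount, up to logarithmic terms (Theorem 7). The constant $1/2$ is best possible in this generality (Example V.1).

The closest earlier work comes from two directions. Impagliazzo and Rudich [7], and then Barak and Mahmoody [8], showed that two parties with *independent* inputs can get only polynomial security from a random oracle. See [11] for extensions, and [12] for the communication that polynomial security requires. On the information-theoretic side, Tyagi and Watanabe [9] bounded the length of an SK by viewing a protocol as a test between the source and a product distribution. Tyagi and Narayan [10] showed that, without an oracle, the SK capacity is also the best guessing exponent.

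We use the testing viewpoint of [9], the heavy queries and disjointness structure of [7], [8], and a chain-rule argument in the spirit of [5], [6]. Applied to $p$ independent parties, the two-party attack with $N$ queries bounds the probability of secret agreement by roughly $1/N$. This accounts only for the cuts of the network. The linear program involves all partitions, and needs the bound $N^{-(p-1)}$. That bound, Lemma 2, is the main new ingredient.

There are also communication lower bounds for rekeying dynamic groups, in symbolic models [13], [14] and for black-box use of public-key encryption [15]. They concern a different task. Here the group is fixed, the key hypergraph is arbitrary, and communication is counted in bits with no restriction on how messages are formed.

Section II fixes the model. Section III proves the finite-length bound, and Section IV derives the rate regions. Section V treats arbitrary cryptography, and Section VI lists what remains open.

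## II. Preliminaries

Logarithms are to base 2, and all random variables take finitely many values. The set of terminals is $\mathcal M=\{1,\dots,m\}$, with $m\ge2$. For a source $X_{\mathcal M}$ and a partition $\mathcal P$ of $\mathcal M$ into at least two cells, let
$$I_{\mathcal P}(X_{\mathcal M})=\frac{1}{|\mathcal P|-1}\Big[\sum_{A\in\mathcal P}H(X_A)-H(X_{\mathcal M})\Big].$$
The SK capacity is $I(X_{\mathcal M})=\min_{\mathcal P}I_{\mathcal P}(X_{\mathcal M})$, and it can be attained with communication rate $H(X_{\mathcal M})-I(X_{\mathcal M})$ [1], [16].

Let $\mathcal E$ be a family of nonempty subsets of $\mathcal M$. The source is *hypergraphical with weights $\mathbf w$* if $X_i=(\xi_e:i\in e\in\mathcal E)$, where the $\xi_e$ are independent and $H(\xi_e)=\mathbf w(e)>0$. Let $d_{\mathcal P}(e)$ be the number of cells of $\mathcal P$ that meet $e$. For $\mathbf x\in\mathbb R_{\ge0}^{\mathcal E}$, write $\mathbf x(\mathcal E)=\sum_e\mathbf x(e)$ and
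$$I_{\mathcal P}(\mathbf x)=\frac1{|\mathcal P|-1}\sum_e(d_{\mathcal P}(e)-1)\,\mathbf x(e),\qquad I(\mathbf x)=\min_{\mathcal P}I_{\mathcal P}(\mathbf x).$$
Then $I(X_{\mathcal M})=I(\mathbf w)$. For $0\le\kappa\le I(\mathbf w)$, define
$$\rho_{\mathbf w}(\kappa)=\min\{\mathbf x(\mathcal E)-\kappa:\ 0\le\mathbf x\le\mathbf w,\ I(\mathbf x)\ge\kappa\}.\tag{1}$$

The upper bound on $R_{\rm SK}$ in [4] is $\rho_{\mathbf w}(I(\mathbf w))$. By scaling, an optimal $\mathbf x$ in (1) has $I(\mathbf x)=\kappa$. Keeping a fraction $\mathbf x(e)/\mathbf w(e)$ of the samples of each $\xi_e$ and attaining the capacity of the reduced source gives an SK of rate $\kappa$ at communication rate $\rho_{\mathbf w}(\kappa)$ [4], [6].

**Protocols.** Terminal $i$ has an input $T_i$, which includes its private coins $U_i$. A *random oracle* is a finite family $O=(O(z))_z$ of mutually independent random variables with known distributions, independent of the inputs. A query at the point $z$ returns $O(z)$.

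A protocol is a finite sequence of steps. In each step, one terminal broadcasts a message or makes a query, as a function of its input, the transcript so far and its earlier oracle answers. The step number and the transcript so far determine who acts, which of these two actions is taken, and when the protocol stops. Terminal $i$ then outputs a key $K_i$. The programs are defined on all inputs and transcripts, including those of probability zero.

The protocol *makes $q$ queries* if it never has more than $q$ query steps. Its *communication* is $c=\log|\mathcal F|$, where $\mathcal F$ is the support of the transcript $F$. Requiring a public schedule of queries is harmless for efficient protocols. If there are at most $r$ messages and each terminal makes at most $q_0$ queries, padding with idle queries gives a public schedule with $q\le(r+m)q_0$.

An *eavesdropper* receives $F$, queries $O$ adaptively, and has unlimited computing power.

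**Definition 1.** A protocol is *$(N,\delta)$-secure* if, for every eavesdropper that makes at most $N$ queries and outputs a list of at most $N$ keys,
$$\Pr[K_1=\dots=K_m\text{ and this key is not on the list}]\ge\delta.$$

By averaging, it does not matter whether the eavesdropper is randomized. The requirement is weak. For example, suppose that keys of at least $\lambda+2$ bits agree with probability at least $3/4$, and that no $2^\lambda$-query algorithm distinguishes $K_1$ from a uniform string with advantage above $1/4$. Then the protocol is $(2^\lambda,1/4)$-secure.

**Definition 2.** Let $T_i=(X_i^n,U_i)$, with coins independent of each other and of the source. A pair $(\kappa,R)$ of nonnegative reals is in $\mathcal R_{\rm RO}$ if, for every $\epsilon>0$ and all large $n$, some $(2^{n(\kappa-\epsilon)},1-\epsilon)$-secure protocol makes at most $2^{\epsilon n}$ queries and has communication at most $n(R+\epsilon)$.

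The pair is in $\mathcal R_{\rm IT}$ if, for every $\epsilon>0$ and all large $n$, some protocol without queries has communication at most $n(R+\epsilon)$ and the following two properties. The keys agree with probability at least $1-\epsilon$. The pair $(K_1,F)$ is within total variation distance $\epsilon$ of $(K',F)$, where $K'$ is independent of $F$ and uniform on at least $2^{n(\kappa-\epsilon)}$ values.

A list of $2^{n(\kappa-2\epsilon)}$ values contains such a key with probability at most $\epsilon+2^{-\epsilon n}$. Hence $\mathcal R_{\rm IT}\subseteq\mathcal R_{\rm RO}$.

For finite-length statements, we call the inputs *hypergraphical with lengths $\mathbf b$* if $T_i=(U_i,(\xi_e:e\ni i))$, all the $U_i$ and $\xi_e$ are independent, and each possible value of $\xi_e$ has probability at least $2^{-\mathbf b(e)}$. A uniform $\mathbf b(e)$-bit key is the main example.

**Rectangles.** Suppose that terminal $i$ finishes by computing a value $Y_i$, and put $L=(F,Y_1,\dots,Y_m)$. Fix values $o$ of the oracle and $\ell$ of $L$. Let $S_i(o,\ell)$ be the set of inputs on which terminal $i$, when fed the others' messages in $\ell$, produces its own messages and output as recorded in $\ell$. By induction on the steps, $L=\ell$ if and only if $T_i\in S_i(o,\ell)$ for every $i$. Define
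$$P(\ell|o)=\Pr[T_i\in S_i(o,\ell)\ \forall i],\qquad Q_{\mathcal P}(\ell|o)=\prod_{A\in\mathcal P}\Pr[T_i\in S_i(o,\ell)\ \forall i\in A].\tag{2}$$
Thus $P$ is the law of $L$ given the oracle. The law $Q_{\mathcal P}$ arises when the cells of $\mathcal P$ receive independent inputs with the original marginals, but still share the oracle.

## III. Lower Bound with a Random Oracle

For $\lambda\ge0$ and $q\ge1$, put
$$\eta(\lambda,q)=4\log q+\min\big\{m,\ 2\sqrt{\lambda\log m}\big\}.$$
Our main theorem turns any secure protocol into a nearly feasible point of the linear program (1).

**Theorem 1.** *Let the inputs be hypergraphical with lengths $\mathbf b$, and let $\lambda\ge0$ and $0<\delta\le1$. If a $(2^\lambda,\delta)$-secure protocol makes $q$ queries and has communication $c$, then there is a vector $0\le\mathbf x\le\mathbf b$ with*
$$I(\mathbf x)\ge\lambda-\Delta,\qquad \mathbf x(\mathcal E)\le c+\lambda+\Delta,$$
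*where $\Delta=\eta(\lambda,q+2m)+\log\big(32(|\mathcal E|+1)^2/\delta^2\big)$.*

The proof rests on three lemmas. The first concerns independent inputs and places no limit on communication.

**Lemma 2.** *Let $\mathcal P$ have $p\ge2$ cells, whose inputs $T_A$, $A\in\mathcal P$, are mutually independent. For every protocol making $q\ge1$ queries and every $\lambda\ge0$, there is a deterministic eavesdropper making at most $2^\lambda$ queries such that*
$$\Pr[\text{some point is queried in every cell but not by the eavesdropper}]\le3\cdot2^{-(p-1)(\lambda-\eta(\lambda,q))}.$$

The exponent $p-1$ cannot be improved. If each cell silently queries a uniform point in a set of size $2^{\lambda+1}$, the event has probability at least $\frac12\,2^{-(p-1)(\lambda+1)}$.

*Proof.* Regard each cell as one *party*, which runs the programs of its terminals. By adding idle queries at the end, assume that there are exactly $q$ query steps. The eavesdropper, Eve, reads the transcript in order, so we may think of her as running alongside the protocol. The *view* of a party consists of its input and its queries so far, with their answers. Eve's view consists of the transcript so far and her own queries, with their answers.

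Call a point *hidden* if some party has queried it and Eve has not. Join two parties if they have queried a common hidden point, and call the connected components *clusters*. Fix a real $\theta\ge1$ and an integer $s\ge1$. Let $\psi(j)=\max\{1,j/s\}$, and define the potential
$$W=\theta^{\,p-\sum_B\psi(|B|)},$$
where $B$ ranges over the clusters. Initially $W=1$.

The quantity $\psi(j)+\psi(j')-\psi(j+j')$ lies in $[0,1]$, and it vanishes if $j,j'\ge s$. The potential therefore evolves as follows.

- A message leaves $W$ unchanged.
- A query by Eve can only split clusters, so it cannot increase $W$.
- A query by a party changes the clusters only if it is at a hidden point already queried in another cluster. Exactly two clusters then merge. This multiplies $W$ by at most $\theta$, and leaves it unchanged unless one of the two has fewer than $s$ members.

Let $\gamma\ge1$ be an upper bound on the number of nonempty sets of fewer than $s$ parties.

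*Step 1: the effect of a party's query.* Consider the moment just before a query step, with Eve having followed any deterministic strategy. Fix her view $u$. It determines the party $a$ that is about to query. For a tuple $v$ of party views, put
$$\mu(v)=\Pr[v,u]\,W(v,u),\qquad h(u)=\max_z\mu\{v:z\text{ is hidden}\}.$$

Fix a nonempty proper set $B$ of parties, and let $C$ be whichever of $B$ and $B^c$ contains $a$. Write $\mathcal H(v_C)$ and $\mathcal H(v_{C^c})$ for the sets of hidden points queried on the two sides. Let $\Omega_B$ be the set of tuples of positive mass in which $B$ is a cluster. Let $\Gamma_B\subseteq\Omega_B$ consist of those in which the next query of $a$ lies in $\mathcal H(v_{C^c})$. We claim that
$$\mu(\Gamma_B)\le q\,h(u).\tag{3}$$

The probability $\Pr[v,u]$ is zero unless two conditions hold. First, each party's view must be consistent with its programs and with the transcript in $u$. This is a separate condition on each party. Second, all answers recorded at a common point must agree. When both hold, $\Pr[v,u]$ is the product of the probabilities of the parties' inputs and of the answers at the distinct recorded points.

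If $B$ is a cluster, the two sides share no recorded point outside $u$, and $W$ is a product of one factor for each side. Consequently there are nonnegative functions $\alpha,\beta$ such that
$$\mu(v)\,\mathbf 1\{v\in\Omega_B\}=\alpha(v_C)\,\beta(v_{C^c})\,\mathbf 1\{\mathcal H(v_C)\cap\mathcal H(v_{C^c})=\emptyset\}.\tag{4}$$
The requirement that $B$ be connected is absorbed into the function for its side.

Let $\mathcal G$ be the set of pairs $(v,v')\in\Omega_B\times\Omega_B$ with
$$\mathcal H(v_C)\cap\mathcal H(v'_{C^c})=\emptyset=\mathcal H(v'_C)\cap\mathcal H(v_{C^c}).$$
By (4), exchanging $v_{C^c}$ with $v'_{C^c}$ is an involution of $\mathcal G$ that preserves $\mu\times\mu$.

We bound the mass of $\Gamma_B\times\Omega_B$ in two parts. If such a pair is in $\mathcal G$, the exchange sends it to a pair in which the next query of $a$ in the first tuple is hidden in the second. These pairs have mass at most $\mu(\Omega_B)h(u)$. If the pair is not in $\mathcal G$, one of the at most $q-1$ hidden points of $v$ is hidden in $v'$. These pairs have mass at most $\mu(\Omega_B)(q-1)h(u)$. Thus $\mu(\Gamma_B)\mu(\Omega_B)\le q\,h(u)\mu(\Omega_B)$, which proves (3).

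The query increases $W$ only if $v\in\Gamma_B$ for some $B$ with $|B|<s$. Summing over these $B$ and over $u$ gives
$$\mathbb E[W_{\rm after}]\le\mathbb E[W_{\rm before}]+\theta\gamma q\sum_uh(u).\tag{5}$$

*Step 2: Eve's strategy.* Let $M=\lceil\theta\gamma q^3\rceil$. We define by induction on $t$ what Eve does just before the $t$-th query step. Let $W_0$ be the potential when this moment is reached.

Imagine that Eve repeats the following $M$ times: she queries a point attaining the maximum in $h(u)$, where $u$ is her current view. Call such a query a *hit* if its point was hidden. Let $W_j$ and $h_j$ be the values of $W$ and $\sum_uh(u)$ after $j$ of these queries. Then
$$h_j=\mathbb E\big[W_j\mathbf 1\{\text{query }j+1\text{ is a hit}\}\big]\le\mathbb E\big[W_0\mathbf 1\{\text{query }j+1\text{ is a hit}\}\big].$$
Each hit removes a hidden point, so there are at most $q$ hits. Hence $\sum_{j=0}^{M-1}h_j\le q\,\mathbb E[W_0]$, and some fixed $j<M$ has $h_j\le q\,\mathbb E[W_0]/M$.

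The actual Eve makes just these first $j$ queries. By (5), the expected potential after the $t$-th query step is at most
$$\mathbb E[W_0]\,(1+\theta\gamma q^2/M)\le\mathbb E[W_0]\,(1+1/q).$$
In total Eve makes at most $\theta\gamma q^4$ queries, and the final potential has expectation less than 3.

If a point hidden at the end has been queried by every party, there is only one cluster. By Markov's inequality, this has probability at most
$$3\,\theta^{-(p-\psi(p))}.\tag{6}$$

*Step 3: the parameters.* We may assume that $\lambda>\eta(\lambda,q)$, since otherwise the lemma is trivial. Take $\theta=2^\lambda/(\gamma q^4)$, and write $\sigma=\sqrt{\lambda\log m}$.

If $m\le2\sigma$, choose $s=m$ and $\gamma=2^m$. Then $\psi(p)=1$ and $\log\theta=\lambda-\eta(\lambda,q)>0$, so (6) is the required bound.

Otherwise, choose $s=\lceil\lambda/\sigma\rceil$ and $\gamma=m^{s-1}\le2^\sigma$. Then $0<\lambda-4\log q-\sigma\le\log\theta\le\lambda$, and
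$$(p-\psi(p))\log\theta\ge(p-1)(1-1/s)\log\theta\ge(p-1)(\lambda-4\log q-2\sigma).$$
Again (6) gives the required bound. ∎

The second lemma applies to arbitrarily correlated inputs. It says that the outcome of a secure protocol is much more likely under the true inputs than under independent ones, even given the entire oracle.

**Lemma 3.** *Consider a $(2^\lambda,\delta)$-secure protocol, $\lambda\ge0$, that makes $q$ queries and has communication $c$. Fix $0<\epsilon<1$ and partitions $\mathcal P_1,\dots,\mathcal P_J$, each with at least two cells. Let $k=\lceil\lambda+\log(1/\epsilon)\rceil$, and let $G$ be an independent, uniformly random function from keys to $\{0,1\}^k$. Put $Y_i=G(K_i)$ and $\tilde O=(O,G)$, and use $\tilde O$ as the oracle in (2).*

*With probability at least $\delta-3\epsilon$, we have*
$$-\log P(L|\tilde O)\le c+k+\log(1/\epsilon)\tag{7}$$
*and, for all $j\le J$,*
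$$\log\frac{P(L|\tilde O)}{Q_{\mathcal P_j}(L|\tilde O)}\ge(|\mathcal P_j|-1)\Big(\lambda-\eta(\lambda,q+2m)-\log\frac{3J^2}{\epsilon}\Big).\tag{8}$$

*Proof.* For each $y\in\{0,1\}^k$, add to the oracle a *marker* point $z_y$ with a constant answer. Extend the protocol so that terminal $i$ finishes by querying $G$ at $K_i$ and then querying $z_{Y_i}$. The extended protocol makes $q+2m$ queries.

Apply Lemma 2 to it, with the inputs made independent across the cells of $\mathcal P_j$ and with query budget $2^\lambda/J$. This gives an eavesdropper $E_j$ whose failure probability, for those inputs, is at most
$$\beta_j=3\cdot2^{-(|\mathcal P_j|-1)(\lambda-\log J-\eta(\lambda,q+2m))}.$$
If $2^\lambda<J$, then $\beta_j>1$, and we let $E_j$ do nothing.

Let $\mathcal A$ be the event that $Y_1=\dots=Y_m$ and that none of $E_1,\dots,E_J$ queries $z_{Y_1}$. This event is determined by $(\tilde O,L)$. Under $Q_{\mathcal P_j}$ it has probability at most $\beta_j$.

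Now use the true inputs. An eavesdropper on the original protocol can sample $G$ herself, run all the $E_j$, and list the keys at which they query $G$. She makes at most $2^\lambda$ queries and lists at most $2^\lambda$ keys. So, with probability at least $\delta$, the terminals have a common key $K$ at which no $E_j$ queries $G$.

Condition on the inputs, on $O$, and on the values of $G$ away from $K$. These determine whether that event occurs and, if it does, all the queries of the $E_j$. The value $G(K)$ is still uniform, so its marker is queried with probability at most $2^{\lambda-k}\le\epsilon$. Hence $\Pr[\mathcal A]\ge\delta-\epsilon$.

The part of $\mathcal A$ on which $P<\frac{\epsilon}{J\beta_j}Q_{\mathcal P_j}$ has true probability at most $\epsilon/J$. On the rest of $\mathcal A$, (8) holds for this $j$. Finally, $L$ takes at most $2^{c+k}$ values on $\mathcal A$, so the part of $\mathcal A$ on which (7) fails has probability at most $\epsilon$. A union bound completes the proof. ∎

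The third lemma is the only one that uses the hypergraph.

**Lemma 4.** *Let the inputs be hypergraphical with lengths $\mathbf b$. Let $S_1,\dots,S_m$ be sets with $\Pr[T_i\in S_i\ \forall i]=2^{-\tau}>0$. Then there are $0\le\mathbf x\le\mathbf b$ and $y_1,\dots,y_m\ge0$ such that $\mathbf x(\mathcal E)+\sum_iy_i=\tau$ and, for every $A\subseteq\mathcal M$,*
$$-\log\Pr[T_i\in S_i\ \forall i\in A]\le\sum_{e:\,e\cap A\ne\emptyset}\mathbf x(e)+\sum_{i\in A}y_i.\tag{9}$$

*Proof.* List the variables $\xi_e$ and $U_i$ as $Z_1,\dots,Z_r$. Let $\pi$ be their joint law, which is a product. Let $\pi'$ be this law conditioned on $T_i\in S_i$ for all $i$. With expectations and entropies taken under $\pi'$, set
$$a_j=\mathbb E[-\log\pi(Z_j)]-H(Z_j|Z_1,\dots,Z_{j-1}).$$
This is a conditional divergence, so $a_j\ge0$. If $Z_j=\xi_e$, then $a_j\le\mathbf b(e)$, and we put $\mathbf x(e)=a_j$. If $Z_j=U_i$, we put $y_i=a_j$. The chain rule gives $\sum_ja_j=D(\pi'\|\pi)=\tau$.

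Let $V$ index the variables seen by the terminals in $A$. Since conditioning reduces entropy,
$$D(\pi'_V\|\pi_V)=\sum_{j\in V}\Big(\mathbb E[-\log\pi(Z_j)]-H\big(Z_j\mid Z_l:l\in V,\ l<j\big)\Big)\le\sum_{j\in V}a_j.$$
The event in (9) depends only on $Z_V$ and has probability 1 under $\pi'$. By data processing, the left side of (9) is at most $D(\pi'_V\|\pi_V)$. ∎

*Proof of Theorem 1.* For each partition $\mathcal P$ with at least two cells, consider the convex set
$$\mathcal C_{\mathcal P}=\{\mathbf x:\ 0\le\mathbf x\le\mathbf b,\ \ \mathbf x(\mathcal E)\le c+\lambda+\Delta,\ \ I_{\mathcal P}(\mathbf x)\ge\lambda-\Delta\}.$$
We must show that these sets have a common point. By Helly's theorem in $\mathbb R^{\mathcal E}$, it suffices to do so for any $J\le|\mathcal E|+1$ partitions $\mathcal P_1,\dots,\mathcal P_J$.

Lemma 3 with $\epsilon=\delta/4$ gives a pair $(o,\ell)$ of positive probability satisfying (7) and (8). Apply Lemma 4 to the sets $S_i(o,\ell)$, so that $\tau=-\log P(\ell|o)$. By (7),
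$$\mathbf x(\mathcal E)\le\tau\le c+\lambda+\log(32/\delta^2)\le c+\lambda+\Delta.$$
Summing (9) over the cells of any partition $\mathcal P$ gives
$$-\log Q_{\mathcal P}(\ell|o)\le\sum_ed_{\mathcal P}(e)\,\mathbf x(e)+\sum_iy_i=\tau+(|\mathcal P|-1)I_{\mathcal P}(\mathbf x).$$
Together with (8), this yields
$$I_{\mathcal P_j}(\mathbf x)\ge\lambda-\eta(\lambda,q+2m)-\log(12J^2/\delta)\ge\lambda-\Delta.$$
Hence $\mathbf x\in\mathcal C_{\mathcal P_j}$ for every $j$. ∎

For graphs the bound has a closed form.

**Corollary 5.** *In the setting of Theorem 1, suppose that every hyperedge has size 2. Then, whatever the key lengths,*
$$c\ge(m-2)\lambda-m\Delta.$$
*In particular, if $m\ge3$ and $\log((m+q)/\delta)=o(\lambda)$, then $c\ge(1-o(1))(m-2)\lambda$.*

*Proof.* The partition into singletons gives $(m-1)(\lambda-\Delta)\le\mathbf x(\mathcal E)\le c+\lambda+\Delta$. For the last statement, $|\mathcal E|\le m^2$ implies $\Delta=o(\lambda)$, and $m\le3(m-2)$. ∎

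This is asymptotically tight whenever the graph has a spanning tree of uniform keys with at least $\lambda+1$ bits each, for integer $\lambda$. Forwarding $\lambda+1$ bits of one tree key under the other $m-2$, used as one-time pads, is $(2^\lambda,1/2)$-secure.

## IV. The Rate Regions

We now return to i.i.d. sources with a fixed number of terminals.

**Theorem 6.** *Let $X_{\mathcal M}$ be a finite source.*

*(a) If the source is hypergraphical with weights $\mathbf w$, then*
$$\mathcal R_{\rm RO}=\mathcal R_{\rm IT}=\{(\kappa,R):\ 0\le\kappa\le I(\mathbf w),\ R\ge\rho_{\mathbf w}(\kappa)\}.$$

*(b) For every source, the largest $\kappa$ that occurs in $\mathcal R_{\rm RO}$ is $I(X_{\mathcal M})$.*

*(c) For every source with $m=2$, we have $\mathcal R_{\rm RO}=\mathcal R_{\rm IT}$.*

*Proof.* The achievability statements and the inclusion $\mathcal R_{\rm IT}\subseteq\mathcal R_{\rm RO}$ were noted in Section II. For the converses, let $(\kappa,R)\in\mathcal R_{\rm RO}$. We may assume that $\kappa>0$. Fix $0<\epsilon<\min\{\kappa/6,1/4\}$, take $n$ large, and consider a protocol as in Definition 2. With $\lambda=n(\kappa-\epsilon)$, we have $\eta(\lambda,q+2m)\le4\epsilon n+O(1)$.

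(a) Condition each $\xi_e^n$ on taking a value of probability at least $2^{-n(\mathbf w(e)+\epsilon)}$. The inputs become hypergraphical with lengths $n(\mathbf w(e)+\epsilon)$. By the law of large numbers, their law changes by $o(1)$ in total variation. So the protocol remains $(2^\lambda,1/2)$-secure, and its communication does not increase.

Theorem 1 gives, after division by $n$, a vector $\mathbf x$ with
$$0\le\mathbf x(e)\le\mathbf w(e)+\epsilon,\qquad I(\mathbf x)\ge\kappa-6\epsilon,\qquad\mathbf x(\mathcal E)\le R+\kappa+5\epsilon.$$
Any limit point as $\epsilon\to0$ is feasible in (1), with objective value at most $R$. Hence $\kappa\le I(\mathbf w)$ and $R\ge\rho_{\mathbf w}(\kappa)$.

(b) Apply Lemma 3 to a single partition $\mathcal P$ with $p$ cells, and let
$$D=\mathbb E\log\frac{P(L|\tilde O)}{Q_{\mathcal P}(L|\tilde O)}.$$
The negative part of the logarithm has expectation at most 1, because $P\log(Q/P)\le Q$. Therefore
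$$D\ge(1-4\epsilon)(p-1)\,n(\kappa-6\epsilon)-1.\tag{10}$$
For each value of $\tilde O$, the two laws of $L$ are images, under the same map, of the true input law and of the product of its cell marginals. Data processing gives $D\le n(p-1)I_{\mathcal P}(X_{\mathcal M})$. Letting $n\to\infty$ and then $\epsilon\to0$ shows that $\kappa\le I_{\mathcal P}(X_{\mathcal M})$.

(c) Take $\mathcal P=\{\{1\},\{2\}\}$ in (b). Since $\Pr[Y_1\ne Y_2]\le\epsilon$, Fano's inequality gives
$$H(L|\tilde O)\le c+(1+\epsilon)k+1.\tag{11}$$
Given $(\tilde O,L)=(o,\ell)$, the input $T_i$ lies in $S_i(o,\ell)$. The divergence of its conditional law from its prior is therefore at least $-\log\Pr[T_i\in S_i(o,\ell)]$. Averaging, and using (2), we get
$$I(T_1;L|\tilde O)+I(T_2;L|\tilde O)\ge H(L|\tilde O)+D.$$
Equivalently,
$$r:=H(L|T_1,\tilde O)+H(L|T_2,\tilde O)\le H(L|\tilde O)-D.\tag{12}$$

We build an unconditionally secure protocol on many independent blocks of length $n$. Each block has its own copy of $\tilde O$, treated as public randomness. Write $L$ as a sequence of alternating messages $L_1,L_2,\dots$, inserting blanks where necessary and ending with $Y_1,Y_2$.

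In round $t$, the sender conveys the values of $L_t$ in all the blocks by Slepian–Wolf coding [17]. If the receiver is terminal $i$, any rate above $H(L_t|L_1,\dots,L_{t-1},T_i,\tilde O)$ suffices. These entropies sum to $r$. Thus both terminals learn every copy of $L$, with vanishing error probability, at a cost arbitrarily close to $r$ bits per block.

Privacy amplification [17, Ch. 17] now extracts a key at any rate below $H(L|\tilde O)$ minus this cost. The key is asymptotically uniform and independent of the messages and the public randomness. By averaging, the public randomness can be fixed. By (12), the key rate per block can be brought arbitrarily close to $D$. By (10)–(12),
$$D/n\ge\kappa-O(\epsilon),\qquad r/n\le R+O(\epsilon),$$
with constants depending only on $\kappa$. Since $\epsilon$ is arbitrary, $(\kappa,R)\in\mathcal R_{\rm IT}$. ∎

**Example IV.1.** The four-cycle with edge weights $2,1,1,1$, considered in [4], has $I(\mathbf w)=1.5$ and $\rho_{\mathbf w}(1.5)=3$. With a random oracle, each adjacent pair can expand its key into a very long pseudorandom string. Nevertheless, with subexponentially many queries, the security exponent of the group key cannot exceed $1.5$, and reaching it requires communication rate 3.

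## V. Lower Bound for Arbitrary Cryptography

In this section $O$ is *any* random variable independent of the inputs. It may be a set of public parameters, a structured oracle, or nothing at all. The terminals run arbitrary programs. Public keys that depend on their inputs must be sent, and they count as communication.

We use a single attack, the *replay attack at level $\lambda$*. For each terminal $i$, it does the following $N=\lfloor2^\lambda/m\rfloor$ times. It draws a fresh sample of $T_i$ and runs the program of terminal $i$ against the recorded messages of the others. It abandons the run if the terminal deviates from the transcript, and otherwise lists the first $\lambda+2$ bits of the output. The attack then accepts a challenge string if its first $\lambda+2$ bits are on the list. Its work consists of at most $2^\lambda$ samplings and executions of the honest programs.

**Theorem 7.** *Let the inputs be hypergraphical with lengths $\mathbf b$. Let $\lambda$ be an integer such that $\lambda'=\lambda-\log(8m)$ lies in $[0,I(\mathbf b)]$. Suppose that the keys are strings of a fixed length of at least $\lambda+2$ bits, and that they agree with probability at least $3/4$. If the replay attack at level $\lambda$ distinguishes $K_1$ from an independent uniform string with advantage at most $1/4$, then*
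$$c\ge\tfrac12\,\rho_{\mathbf b}(\lambda')-\log m-8.$$

The attack yields a fractional cover of the terminals. The following lemma, proved in Appendix A, converts a cover into a feasible point of (1).

**Lemma 8.** *Let $0\le\kappa\le I(\mathbf b)$, $0\le\mathbf x\le\mathbf b$ and $y_1,\dots,y_m\ge0$. Suppose that $y_i+\sum_{e\ni i}\mathbf x(e)\ge\kappa$ for every $i$. Then $\rho_{\mathbf b}(\kappa)\le2(\tau-\kappa)$, where $\tau=\mathbf x(\mathcal E)+\sum_iy_i$.*

*Proof of Theorem 7.* Let $Y_i$ consist of the first $\lambda+2$ bits of $K_i$. A uniform challenge is accepted with probability at most $1/4$, so $K_1$ is accepted with probability at most $1/2$. Hence the event that the $Y_i$ agree and are not listed has probability at least $1/4$.

Condition on $(O,L)=(o,\ell)$. A fresh sample of $T_i$ that falls in $S_i(o,\ell)$ puts $Y_i$ on the list. If $\Pr[T_i\in S_i(o,\ell)]\ge4/N$ for some $i$, the conditional probability of the event is therefore at most $(1-4/N)^N<1/16$. Also, the outcomes in which the $Y_i$ agree and $P(\ell|o)<2^{-(c+\lambda+5)}$ have total probability at most $1/8$.

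Since $1/16+1/8<1/4$, some pair $(o,\ell)$ satisfies
$$P(\ell|o)\ge2^{-(c+\lambda+5)},\qquad\Pr[T_i\in S_i(o,\ell)]<4/N\le2^{-\lambda'}\quad\text{for all }i.$$
Apply Lemma 4 to these sets, using (9) for singletons. The resulting vectors satisfy the hypotheses of Lemma 8 with $\kappa=\lambda'$ and $\tau\le c+\lambda+5$. Thus $\rho_{\mathbf b}(\lambda')\le2(c+8+\log m)$. ∎

The next example shows that the factor $1/2$ cannot be raised. It also shows that Theorem 1 fails for general oracles. The oracle idealizes the multiparty non-interactive key exchange of Boneh and Zhandry [18].

**Example V.1.** Take the path on $m=2t\ge4$ terminals, with a uniform $n$-bit key on each edge. Every edge is a cut, and a partition into $p$ cells cuts at least $p-1$ edges. Hence $\rho_{\mathbf b}(\kappa)=(m-2)\kappa$ for $0\le\kappa\le n$.

Let $f:\{0,1\}^n\to\{0,1\}^n$ and $g:(\{0,1\}^n)^t\to\{0,1\}^n$ be independent random functions. The oracle evaluates $f$. On a query $(y_1,\dots,y_t,z)$, it returns $g(y_1,\dots,y_t)$ if $f(z)\in\{y_1,\dots,y_t\}$, and $\bot$ otherwise. For each $j\le t$, terminal $2j-1$ broadcasts $y_j=f(\xi_{\{2j-1,2j\}})$. Every terminal knows a preimage of some $y_j$, and so obtains the key $g(y_1,\dots,y_t)$.

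Consider an adversary making $N'\le2^{n-1}$ queries, and tell her $f(z)$ for every string $z$ she names. Until she names a preimage of a broadcast value, she cannot tell the key from an independent uniform string. Up to that time, by symmetry, each of the $t$ edge keys in use is uniform on the strings she has not named. A new string therefore succeeds with probability at most $t/(2^n-N')+t/2^n$. Her advantage is at most $3tN'2^{-n}$.

The replay attack makes at most $2^{\lambda+1}$ queries, so for large $n$ the hypotheses of Theorem 7 hold with $\lambda=n-\lceil\log(12m)\rceil$. The communication is $c=mn/2$. As $n\to\infty$,
$$\frac{c}{\rho_{\mathbf b}(\lambda')}\to\frac{m}{2(m-2)},$$
which is less than 1 for $m\ge6$ and tends to $1/2$ as $m$ grows.

## VI. Concluding Remarks

Fractional removal of hyperedges was designed for unconditional secrecy. Theorem 6 shows that it is also rate-optimal among all protocols that make subexponentially many queries to a random oracle. Some restriction on the queries is necessary, since Merkle's puzzles give a positive security exponent from exponentially many queries and no shared keys (see [8]). By Theorem 7, stronger cryptography can at best halve the communication at security levels up to capacity.

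Several cases are not covered. We have not treated helper terminals, which need not learn the key, or quantum queries. For general sources with three or more terminals, we have determined the largest security exponent, but not whether $\mathcal R_{\rm RO}=\mathcal R_{\rm IT}$. Finally, for an individual hypergraph under arbitrary cryptography, a factor of two remains between the bounds.

## Appendix A. Proof of Lemma 8

For a vector $\mathbf x'$ and any partition $\mathcal P$, including the one-cell partition, define the *deficit*
$$\phi(\mathbf x',\mathcal P)=\kappa(|\mathcal P|-1)-\sum_e(d_{\mathcal P}(e)-1)\,\mathbf x'(e).$$
Let $\Phi(\mathbf x')=\max_{\mathcal P}\phi(\mathbf x',\mathcal P)$. Then $\Phi(\mathbf x')\ge0$, with equality exactly when $I(\mathbf x')\ge\kappa$.

Apply the covering hypothesis to one terminal in each cell of $\mathcal P$. This gives $\sum_ed_{\mathcal P}(e)\mathbf x(e)+\sum_iy_i\ge\kappa|\mathcal P|$, and so $\Phi(\mathbf x)\le\tau-\kappa$. Hence $\mathbf x$ belongs to the compact set
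$$\{\mathbf x':\ 0\le\mathbf x'\le\mathbf b,\ \ \mathbf x'(\mathcal E)+\Phi(\mathbf x')\le2\tau-\kappa\}.$$
Choose $\mathbf x'$ in this set with $\mathbf x'(\mathcal E)$ as large as possible. It suffices to show that $\Phi(\mathbf x')=0$, since $\mathbf x'$ is then feasible for $\rho_{\mathbf b}(\kappa)$ with objective value at most $2\tau-2\kappa$.

Suppose that $\Phi(\mathbf x')>0$, and call a partition *tight* if it attains this maximum. We use a standard uncrossing argument; see [19]. The function
$$f(A)=\sum_{e:\,e\cap A\ne\emptyset}\mathbf x'(e)-\kappa$$
is submodular, and $\phi(\mathbf x',\mathcal P)=\mathbf x'(\mathcal E)-\kappa-\sum_{A\in\mathcal P}f(A)$. So the tight partitions are those that minimize $\sum_{A\in\mathcal P}f(A)$.

Let $\mathcal P^\circ$ be a tight partition with the fewest cells. We claim that every tight partition refines it. Otherwise, a cell $B$ of some tight partition meets exactly $j\ge2$ cells $A_1,\dots,A_j$ of $\mathcal P^\circ$. Repeated use of submodularity gives
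$$f(B)+\sum_{i=1}^jf(A_i)\ge f(A_1\cup\dots\cup A_j)+\sum_{i=1}^jf(A_i\cap B).$$
The last sum is at least $f(B)$, because splitting $B$ cannot improve a tight partition. Merging $A_1,\dots,A_j$ therefore gives a tight partition with fewer cells, a contradiction.

Since $\phi(\mathbf b,\mathcal P^\circ)\le0<\phi(\mathbf x',\mathcal P^\circ)$, some hyperedge $e$ has $d_{\mathcal P^\circ}(e)\ge2$ and $\mathbf x'(e)<\mathbf b(e)$. By the claim, $e$ meets at least two cells of every tight partition. Raise $\mathbf x'(e)$ by $\zeta>0$. The deficit of every tight partition falls by at least $\zeta$, and no deficit rises. For small enough $\zeta$, $\Phi$ therefore falls by at least $\zeta$. The new vector is still in the compact set and has a larger sum, which contradicts the choice of $\mathbf x'$. ∎
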